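Claude

*Autonomous unpublished manuscript*

*Numerical Analysis*

# Optimal cycles for the Reitzinger–Schöberl multigrid method in three dimensions

**Abstract.** We consider lowest order edge elements for $\operatorname{curl}\operatorname{curl}+\tau$ on a Lipschitz polyhedron of $\mathbb R^3$, with coefficients of bounded contrast. The Reitzinger–Schöberl prolongation has entries $0,\pm1$, commutes with the gradient, and is generally regarded as suboptimal. We prove that it gives an optimal method on every shape-regular mesh with elements below a fixed size, however strongly graded. With suitable aggregates and an over-relaxed W-cycle, the convergence rate is independent of the mesh and of $\tau>0$, and a cycle has linear cost. On quasi-uniform meshes the same holds for every local commuting hierarchy, with a polynomial cycle of degree $\nu$, if $b\rho^2<\nu<\rho^3$. Here $\rho$ is the coarsening ratio and $b$ bounds the absolute row sums of the prolongations. For box-like aggregates on such meshes and $\tau=1$, we also find the exact order of the rate of every classical cycle. For the V-cycle it is $1-\Theta(h^2|\log h|)$.

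**Résumé. Cycles optimaux pour la méthode multigrille de Reitzinger et Schöberl en dimension trois.** Sur tout maillage régulier assez fin d'un polyèdre lipschitzien, et pour des coefficients de contraste borné, on construit des agrégats pour lesquels cette méthode, munie d'un W-cycle surrelaxé, converge uniformément avec un coût linéaire par cycle.

## Version française abrégée

On cherche à savoir si la relation de commutativité (2) suffit à rendre efficace une méthode multiniveau pour les éléments d'arête, les coefficients étant de contraste borné. La réponse dépend du cycle. Le théorème 2.1 donne une méthode optimale sur les maillages réguliers assez fins, même fortement gradués. Le théorème 2.2 traite, sur un maillage quasi uniforme, toute hiérarchie locale vérifiant (2), sous la condition $b\rho^2<\nu<\rho^3$. Le théorème 2.3 montre que, pour des agrégats de type cubique sur un tel maillage et $\tau=1$, le V-cycle ne gagne qu'un facteur logarithmique sur le lisseur seul.

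## 1. Introduction

Eddy current computations with edge elements lead to large systems, often on meshes without a refinement history. An algebraic multilevel method supplies the missing levels by linear combinations. Starting from the $P_1$ basis $(\phi^0_p)$ and the lowest order edge basis $(\lambda^0_i)$, it sets
$$
\phi^{l+1}_n=\sum_m\alpha^l_{mn}\phi^l_m,\qquad \lambda^{l+1}_f=\sum_e\beta^l_{ef}\lambda^l_e. \tag{1}
$$
Hiptmair's smoother [10] needs the gradients of the nodal functions to be edge functions on every level. This is ensured by
$$
G^l\alpha^l=\beta^lG^{l+1}, \tag{2}
$$
where $G^l$ is the edge-node incidence matrix of a digraph $\mathcal S^l$.

Reitzinger and Schöberl [16] solved (2) by aggregating nodes. Musy, Nicolas and Perrussel [13] characterized the coarse graphs for which (2) is solvable with prescribed supports, and described the solutions as flows. They pointed out that (2) by itself does not guarantee an efficient method. This note studies what it does guarantee.

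The iteration count of the Reitzinger–Schöberl method is observed to grow with the problem size. This has motivated more elaborate prolongations [4, 5, 12, 18], and the modified aggregation method of Napov and Perrussel [14]. The closest analysis is [15], which proves two-level bounds, without mass term, on certain Cartesian and uniform simplicial grids. A two-grid bound for another coarsening appears in [17]. Auxiliary space methods [11] avoid the question by reducing it to nodal problems. I know of no earlier level-independent bound for the Reitzinger–Schöberl method on unstructured meshes.

We prove three results, in three dimensions and for coefficients of bounded contrast.

- On every sufficiently fine shape-regular mesh, suitable aggregates and an over-relaxed W-cycle make the Reitzinger–Schöberl method optimal. The prolongation formula, the Galerkin matrices and the point smoother are unchanged.
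- On quasi-uniform meshes, every local solution of (2) is optimal with a suitable cycle, if its row sums are small enough compared with the coarsening ratio. No energy minimization or polynomial reproduction is required.
- With box-like aggregates on quasi-uniform meshes, the classical cycle of index $\nu$ converges uniformly if and only if $\nu$ exceeds the square of the coarsening ratio.

The proofs extend an edge function to a differential form in position and scale. Relation (2) then says that the difference between two levels is, up to a gradient, an integral over a closed path. The Stokes formula bounds it by the curl.

Several tools are borrowed. Polynomial cycles come from [3], and over-correction of aggregation methods from [6]. Lemma 3.1 iterates an inequality form of the identity of [20]. As in [19], each level is compared with the finest one only. The averaging in Lemma 3.2 is that of [7, 8], with the radius treated as a variable. Cubes with a hole and randomly shifted trees come from computational geometry [2, 1]. Cluster trees were used for scalar multigrid on graded meshes, with logarithmic losses, in [9].

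## 2. Notation and statement of the results

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain which lies locally above a Lipschitz graph. Take a conforming shape-regular tetrahedral mesh with $N$ nodes and largest diameter $h$. On the lowest order edge space $V$, set
$$
a(u,v)=\int_\Omega\mu^{-1}\operatorname{curl}u\cdot\operatorname{curl}v+\tau\sigma\,u\cdot v,\qquad \tau>0,
$$
where $\mu$ and $\sigma$ lie between two positive constants. The boundary conditions are natural; Remark 4.2 treats essential ones. We write $\|\cdot\|_a$ for the energy norm and $\|\cdot\|$ for the $L^2$ norm.

The constants in $\lesssim$ and $\approx$ depend on $\Omega$, the shape regularity, the bounds on $\mu,\sigma$ and the polynomial $\pi$ below. In Theorems 2.2 and 2.3 they also depend on the quasi-uniformity and on $\rho,b,C_0$. They never depend on $N$, $L$ or $\tau$.

Let $h_i$ be the length of the mesh edge $i$, and $h_p$ the largest length at the node $p$. The tetrahedra at a node are bounded in number and comparable in size, and
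$$
\|\lambda^0_i\|_a^2\lesssim h_i^{-1}+\tau h_i,\qquad \|\operatorname{grad}\phi^0_p\|_a^2\lesssim\tau h_p. \tag{3}
$$
Path distance in $\overline\Omega$ is comparable to Euclidean distance, so $\phi^0_p$ has Lipschitz constant $\lesssim h_p^{-1}$. Hence $|p-q|\gtrsim h_p$ for every other node $q$. Likewise, for a small constant $c$, the points of $\overline\Omega$ within $ch_i$ of $i$ lie in tetrahedra touching $i$.

**Hierarchies.** A *commuting hierarchy* consists of digraphs $\mathcal S^0,\dots,\mathcal S^L$ without loops or multiple edges, and of matrices satisfying (2), such that each row of $\alpha^l$ sums to $1$. The graph $\mathcal S^0$ is that of the mesh. The spaces $V_l=\operatorname{span}(\lambda^l_e)$ decrease with $l$, and $\operatorname{grad}\phi^l_n=\sum_eG^l_{en}\lambda^l_e$.

The *Reitzinger–Schöberl (RS) hierarchy* is defined by nested partitions of the nodes into aggregates, which are singletons for $l=0$. The vertices of $\mathcal S^l$ are the aggregates, and two of them are joined if a mesh edge joins them. Let $m'$ be the aggregate of level $l+1$ containing $m$. The only non-zero entry in row $m$ of $\alpha^l$ is $\alpha^l_{mm'}=1$. The row $\overline{mn}$ of $\beta^l$ vanishes if $m'=n'$. Otherwise it has the single entry $\pm1$ at the edge joining $m'$ and $n'$, according to orientation. Aggregates need not be connected.

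**Cycles.** List the non-zero functions $\lambda^l_e$ and $\operatorname{grad}\phi^l_n$ as $\chi_1,\dots,\chi_J$. Let $P_{l,j}$ be the $a$-orthogonal projection onto the span of $\chi_j$, and $\Pi_L$ that onto $V_L$. A Gauss–Seidel sweep of Hiptmair's smoother has error operator
$$
S_l=(I-P_{l,J})\cdots(I-P_{l,1}).
$$
Let $\pi$ be a polynomial of degree $\nu$ such that
$$
\pi(0)=1,\qquad 0\le\pi<1\ \text{ on }(0,1],\qquad \gamma:=-\pi'(0)>0. \tag{4}
$$
The cycle makes one forward sweep, $\nu$ calls to the next level and one backward sweep, with Galerkin coarse matrices. Its error operator $E_0$ is given by
$$
E_L=I-\Pi_L,\qquad E_l=S_l^*\,\pi(I-E_{l+1})\,S_l,
$$
adjoints being taken with respect to $a$. Three choices of $\pi$ will be used:

- $(1-t)^\nu$ gives the classical cycle of index $\nu$, with $\gamma=\nu$;
- $(1-\omega t)^2$, $1<\omega<2$, gives the over-relaxed W-cycle, with $\gamma=2\omega$;
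- $\frac{1-\varepsilon}2\bigl(1+T_\nu(1-2t)\bigr)+\varepsilon(1-t)$, where $T_\nu$ is the Chebyshev polynomial and $0<\varepsilon<1$, gives $\gamma=(1-\varepsilon)\nu^2+\varepsilon$.

**Theorem 2.1.** *There is $r_0>0$, depending only on $\Omega$, such that every shape-regular mesh with $h\le r_0$ has nested aggregates with the following property. The RS hierarchy with $\pi(t)=(1-\frac74t)^2$ satisfies*
$$
1-\|E_0\|_a\gtrsim1\qquad\text{for all }\tau>0,
$$
*and one cycle costs $O(N)$ operations.*

The aggregates are built from the mesh edges and the node coordinates. No quasi-uniformity is assumed, and the topology of $\Omega$ is arbitrary.

Now let the mesh be quasi-uniform, fix $\rho>1$ and put $H_l=\rho^lh$. A commuting hierarchy is *local* if its vertices have positions $\xi_n\in\overline\Omega$, equal to the mesh nodes for $l=0$, such that:

1. a ball of radius $H_l$ contains at most $C_0$ vertices of $\mathcal S^l$;
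2. the ends of an edge of $\mathcal S^l$ are at distance at most $C_0H_l$, as are the vertices, or ends of edges, coupled by a non-zero entry of $\alpha^l$ or $\beta^l$;
3. in each row of $\alpha^l$ and of $\beta^l$, the absolute values sum to at most $b$.

In the next two theorems, $r_0>0$ is a sufficiently small constant depending on $\Omega,\rho,C_0$. We assume $h\le r_0$, and $L$ is the largest integer with $H_L\le r_0$.

**Theorem 2.2.** *For every local commuting hierarchy on a quasi-uniform mesh, and every $\pi$ satisfying (4) with $\gamma>b^2\rho^4$, one has $1-\|E_0\|_a\gtrsim1$ for all $\tau>0$. One cycle costs $O(N)$ operations if $\nu<\rho^3$. Both properties can therefore be achieved whenever an integer $\nu$ satisfies $b\rho^2<\nu<\rho^3$.*

One has $b=1$ for RS hierarchies. The same holds when $\alpha\ge0$ and $\beta_{\overline{pq},\overline{mn}}=\alpha_{pm}\alpha_{qn}-\alpha_{pn}\alpha_{qm}$, as in [5]. If $\rho=2$, degree $5$ then suffices. For the spanning tree solutions of [13] with $\alpha\ge0$, any $b\ge1$ bounding the diameters of the trees will do.

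Call a mesh face *triple* at level $l$ if its vertices lie in three different aggregates. A local RS hierarchy is *box-like* if each ball of radius $H_l$ meets at most $C_0\rho^l$ triple faces. An example is given by nested grids of cubes of side $H_l$, $l\ge1$, for an integer $\rho$. Indeed a triple face then crosses two non-parallel grid planes, so it lies within $O(h)$ of a grid line.

**Theorem 2.3.** *Consider a box-like RS hierarchy on a quasi-uniform mesh, with $\tau=1$ and $h$ small. The classical cycle of index $\nu$ satisfies*
$$
1-\|E_0\|_a\approx
\begin{cases}
h^2L&\text{if }\nu=1,\\
h^2\nu^L&\text{if }1<\nu<\rho^2,\\
1/L&\text{if }\nu=\rho^2,\\
1&\text{if }\nu>\rho^2.
\end{cases}
$$

For $\rho=2$, the classical cycles of index $5$, $6$ and $7$ are thus optimal, and those of index at most $4$ are not.

## 3. The main steps of the proof

**First step: the cycle.** On each tetrahedron, at most $N_0\lesssim1$ of the functions $\chi_j$ of a given level are non-zero. For RS hierarchies $N_0=10$. For local hierarchies this follows from conditions 1 and 2, since the functions of level $l$ are supported within $O(H_l)$ of their vertices. If $c_j$ and $d_j$ are multiples of $\chi_j$, the Cauchy–Schwarz inequality on each tetrahedron gives
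$$
\sum_{j,k}|a(c_j,d_k)|\le N_0\Bigl(\sum_j\|c_j\|_a^2\Bigr)^{1/2}\Bigl(\sum_k\|d_k\|_a^2\Bigr)^{1/2}. \tag{5}
$$
For $v\in V_l$, let $|v|_l^2$ be the minimum of $\sum_j\|c_j\|_a^2$ over all such decompositions $v=\sum_jc_j$. By (5), $\|v\|_a\lesssim|v|_l$.

Put $B_l=I-E_l$. By induction, $B_l$ is self-adjoint, $0\le B_l\le I$, and $B_l$ vanishes on the $a$-orthogonal complement of $V_l$. In particular, $1-\|E_0\|_a$ is the smallest eigenvalue of $B_0$.

**Lemma 3.1.** *Each $B_l$ is positive definite on $V_l$. If $v_l\in V_l$ and $v_0=u$, then*
$$
a(B_0^{-1}u,u)\lesssim\sum_{l<L}\gamma^{-l}|v_l-v_{l+1}|_l^2+\sum_{l\le L}\gamma^{-l}\|v_l\|_a^2 .
$$

*Proof.* We have $B_L=\Pi_L$. Assume that $B_{l+1}$ is positive definite on $V_{l+1}$. By (4), so is $D=I-\pi(B_{l+1})$. The function $(1-\pi(t))^{-1}-(\gamma t)^{-1}$ extends continuously to $[0,1]$. Hence $D^{-1}\le\gamma^{-1}B_{l+1}^{-1}+CI$ on $V_{l+1}$.

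For $y\in V_l$, let $y_0=y$, $d_j=P_{l,j}y_{j-1}$ and $y_j=y_{j-1}-d_j$. With $X^2=\sum_j\|d_j\|_a^2$, we have
$$
a(B_ly,y)=X^2+a(DS_ly,S_ly).
$$
Take $v\in V_l$, $w\in V_{l+1}$ and a minimal decomposition $v-w=\sum_jc_j$. Since $a(c_j,y_j)=0$,
$$
a(v,y)=\sum_{k\le j}a(c_j,d_k)+a\Bigl(w,\sum_kd_k\Bigr)+a(w,S_ly).
$$
By (5), the first two terms are $\lesssim(|v-w|_l+\|w\|_a)X$ in absolute value. The square of the third is at most $a(D^{-1}w,w)\,a(DS_ly,S_ly)$. Therefore
$$
a(v,y)^2\le\Bigl(C|v-w|_l^2+C\|w\|_a^2+\gamma^{-1}a(B_{l+1}^{-1}w,w)\Bigr)a(B_ly,y).
$$
So $B_l$ is positive definite on $V_l$, and the bracket bounds $a(B_l^{-1}v,v)$. It remains to iterate with $v=v_l$ and $w=v_{l+1}$. ∎

Suppose that, for some fixed $\kappa>1$, every $u\in V$ has such a sequence with
$$
|v_l-v_{l+1}|_l^2\lesssim\kappa^l\|u\|_a^2. \tag{6}
$$
Summing the differences gives $\|v_l\|_a^2\lesssim\kappa^l\|u\|_a^2$, and Lemma 3.1 yields
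$$
(1-\|E_0\|_a)^{-1}\lesssim\sum_{l\le L}(\kappa/\gamma)^l. \tag{7}
$$

**Second step: extension in position and scale.** Fix $C_1\ge2$. To a mesh edge $i$ we attach the convex set
$$
\mathcal C_i=\{(\xi,r)\in\mathbb R^3\times[0,r_0]:\ \operatorname{dist}(\xi,i)\le C_1r\}.
$$
We call $r$ the height. Elements of $V$ are identified with 1-forms, and integrands are extended by zero outside $\Omega$.

**Lemma 3.2.** *Let $r_0$ be small enough, depending on $\Omega$ and $C_1$. Each $u\in V$ defines a 1-form $\tilde u$ on $\bigcup_i\mathcal C_i$ with the following properties.*

(a) *Its integral along $i\times\{0\}$ is $\int_iu$, and the Stokes formula holds on the triangles of $\mathcal C_i$.*

(b) *Let $(\xi,r)\in\mathcal C_i$ with $r>0$, let $p$ be an end of $i$, and put $t=r+h_i$. Then*
$$
|\tilde u(\xi,r)|\lesssim t^{-3}\int_{B(p,Ct)}|u|,\qquad |d\tilde u(\xi,r)|\lesssim t^{-3}\int_{B(p,Ct)}|\operatorname{curl}u|.
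$$

*Proof.* There are a smooth compactly supported field $\vartheta$ and $t_0>0$ such that
$$
B(y+t\vartheta(y),t)\subset\Omega\qquad\text{for } y\in\overline\Omega,\ 0<t\le t_0 .
$$
Indeed, a constant vector $\vartheta_k$ works in each boundary chart, and $0$ works in the interior. Put $\vartheta=\sum_k\zeta_k\vartheta_k$, with a subordinate partition of unity. For $|z|<1$, the point $y+t(\vartheta(y)+z)$ is reached by the successive admissible moves $t\zeta_k(y)(\vartheta_k+z)$.

Let $A=2C_1+2$, and choose $r_0$ with $2Ar_0\le t_0$ and $2Ar_0\operatorname{Lip}\vartheta\le1$. Set
$$
\Psi_z(\xi,r)=\xi+r(A\vartheta(\xi)+z).
$$
If $y\in\overline\Omega$, $|\xi-y|\le C_1r$, $0<r\le2r_0$ and $|z|\le1$, then $\Psi_z(\xi,r)$ is within $(2C_1+1)r$ of $y+Ar\vartheta(y)$. It therefore lies in $\Omega$. With a smooth probability density $\eta$ supported in the unit ball, define
$$
\tilde u=\int\Psi_z^*u\ \eta(z)\,dz .
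$$
For $r>0$ this is an integral of $u$ against a smooth kernel with compact support in $\Omega$. Thus $\tilde u$ is smooth. The identity $d\tilde u=\int\Psi_z^*(du)\,\eta(z)\,dz$ holds for smooth $u$, and by density for $u\in V$.

The derivatives of $\Psi_z$ are bounded. So $|\tilde u|$ and $|d\tilde u|$ are bounded, up to a constant, by the means of $|u|$ and $|\operatorname{curl}u|$ over a ball of radius $r$ at distance $O(r)$ from $i$. This gives (b) for $r\ge ch_i$. For $r<ch_i$ and $c$ small, the ball lies in the tetrahedra touching $i$, and (b) follows from the equivalence of norms on polynomials.

In particular $\tilde u$ and $d\tilde u$ are bounded. The component of $u$ along $i$ has the same trace from all tetrahedra containing $i$. By bounded convergence, the integral of $\tilde u$ along $s\times\{r\}$ tends to $\int_su$ as $r\to0$, for any segment $s\subset i$. We take this limit as the definition at height $0$. The Stokes formula follows by raising the triangle by $\varepsilon$ and letting $\varepsilon\to0$. ∎

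**Third step: commutativity produces closed paths.** For two points $\mathbf a,\mathbf b$ of some $\mathcal C_i$, consider the path between them made of a vertical segment above the lower point and a horizontal segment at the greater height. It stays in $\mathcal C_i$. Let $\langle\mathbf a,\mathbf b\rangle$ be the integral of $\tilde u$ along this path, from $\mathbf a$ to $\mathbf b$.

We shall attach a point $\mathbf a_n$ to each vertex of each level, with $\mathbf a_p=(p,0)$ on level $0$. Set
$$
x^l_e=\langle\mathbf a_m,\mathbf a_n\rangle\quad\text{for } e=\overline{mn},\qquad v_l=\sum_ex^l_e\lambda^l_e .
$$
By Lemma 3.2(a), $v_0=u$. For a fixed $l<L$, define
$$
\psi_m=\sum_k\alpha^l_{mk}\langle\mathbf a_k,\mathbf a_m\rangle,\qquad z=x^l-\beta^lx^{l+1}-G^l\psi .
$$
Then $v_l-v_{l+1}=\sum_ez_e\lambda^l_e+\sum_m\psi_m\operatorname{grad}\phi^l_m$, so
$$
|v_l-v_{l+1}|_l^2\le\sum_ez_e^2\|\lambda^l_e\|_a^2+\sum_m\psi_m^2\|\operatorname{grad}\phi^l_m\|_a^2. \tag{8}
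$$
For $e=\overline{mn}$, we have
$$
z_e=\langle\mathbf a_m,\mathbf a_n\rangle+\sum_k\alpha^l_{nk}\langle\mathbf a_n,\mathbf a_k\rangle-\sum_{f=\overline{jk}}\beta^l_{ef}\langle\mathbf a_j,\mathbf a_k\rangle+\sum_k\alpha^l_{mk}\langle\mathbf a_k,\mathbf a_m\rangle. \tag{9}
$$
*This combination of paths has zero boundary.* The points $\mathbf a_m$ and $\mathbf a_n$ cancel because the rows of $\alpha^l$ sum to $1$. The coefficient of $\mathbf a_k$ is $(G^l\alpha^l-\beta^lG^{l+1})_{ek}$, which vanishes by (2).

Finally, put $\hat\alpha=\alpha^0\cdots\alpha^{l-1}$ and $\hat\beta=\beta^0\cdots\beta^{l-1}$. From (8), (3) and (5) on level $0$,
$$
|v_l-v_{l+1}|_l^2\lesssim\sum_{i,e}\hat\beta_{ie}^2\,(h_i^{-1}+\tau h_i)\,z_e^2+\tau\sum_{p,m}\hat\alpha_{pm}^2\,h_p\,\psi_m^2. \tag{10}
$$

**Fourth step: proof of Theorem 2.2.** Take $\mathbf a_n=(\xi_n,H_l)$ on level $l\ge1$. Let
$$
\mathsf m_i(g)=H_l^{-3}\int_{\operatorname{dist}(y,i)\le CH_l}|g(y)|\,dy,
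$$
with $C$ large. By the Cauchy–Schwarz inequality and quasi-uniformity,
$$
\sum_ih^3\,\mathsf m_i(g)^2\lesssim\|g\|^2. \tag{11}
$$

Suppose that $\hat\beta_{ie}\ne0$. By condition 2, if $C_1$ is large enough, the paths in (9) lie in the part of $\mathcal C_i$ between the heights $H_l$ and $H_{l+1}$ (between $0$ and $H_1$ if $l=0$). This part is convex, has diameter $\lesssim H_l$, and satisfies $r+h_i\approx H_l$. The coefficients in (9) have absolute sum at most $1+3b$. Lemma 3.2(b) therefore gives the first of the bounds
$$
|z_e|\lesssim H_l\,\mathsf m_i(u),\qquad |z_e|\lesssim H_l^2\,\mathsf m_i(\operatorname{curl}u). \tag{12}
$$
For the second, join every segment in (9) to a fixed point of this convex set. Since the combination has zero boundary, $z_e$ is the same combination of integrals of $d\tilde u$ over the resulting triangles. Their areas are $\lesssim H_l^2$.

The first bound also holds for $x^l_e$, and for $\psi_m$ when $\hat\alpha_{pm}\ne0$ and $p$ is an end of $i$. The squares in a row of $\hat\alpha$ or $\hat\beta$ sum to at most $b^{2l}$. Thus (10) and (11) give
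$$
|v_l-v_{l+1}|_l^2\lesssim b^{2l}\bigl(\rho^{4l}\|\operatorname{curl}u\|^2+\tau\rho^{2l}\|u\|^2\bigr). \tag{13}
$$
This is (6) with $\kappa=b^2\rho^4$, and (7) proves uniform convergence.

By conditions 1 and 2, the matrices of level $l$ have $O(N\rho^{-3l})$ non-zero entries, and the coarsest problem has bounded size. Level $l$ is visited $\nu^l$ times, so the cost is $O(N)$ if $\nu<\rho^3$. The Chebyshev choice of $\pi$, with $\varepsilon$ small, gives the last assertion. ∎

## 4. Construction of the aggregates on graded meshes

We now prove Theorem 2.1. The difficulty is the factor $h_i^{-1}$ in (10): the interface between large aggregates must not cut too many short edges. We charge each cube of an octree for the edges that it cuts, and balance these charges.

**Weights.** Take $C_1=2$, the corresponding $r_0$, and $\theta=9/10$. Consider a translate of the grid of half-open cubes of side $r_0$. Those meeting $\overline\Omega$ are the *top cubes*. From now on, a *cube* is a top cube or one of its dyadic descendants. For a cube $Q$ of side $t$, set
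$$
w(Q)=\sum_i(t/h_i)^\theta,\qquad W(Q)=\sum_{Q'\subseteq Q}w(Q').
$$
The first sum runs over the mesh edges with $h_i\le4t$ that have exactly one end in $Q$. Let $W_*$ be the sum of $w$ over all cubes.

If the translation is uniformly random, the cubes of side $t$ separate the ends of $i$ with probability at most $\sqrt3\,h_i/t$. Summing over the dyadic sides,
$$
\mathbb E\,W_*\lesssim\sum_i\ \sum_{t\ge h_i/4}(h_i/t)^{1-\theta}\lesssim N .
$$
We fix a translation with $W_*\lesssim N$. By Markov's inequality, at least half of all translations qualify.

**Cells.** For $l\ge1$, put $k_l(Q)=\lfloor3^{-l}W(Q)\rfloor$. Call $Q$ *marked* at level $l$ if $k_l(Q)>k_l(Q')$ for each of its eight children $Q'$. Let $\mathcal F_l$ consist of the top cubes and the children of the marked cubes. Two points belong to the same *cell* if they lie in the same members of $\mathcal F_l$.

The aggregates of level $l$ are the non-empty sets of nodes of the cells. We use the same letter for an aggregate and its cell. Since $k_{l+1}=\lfloor k_l/3\rfloor$, a cube marked at level $l+1$ is marked at level $l$. So the partitions are nested. Let $L\ge1$ be minimal with $3^L>W_*$. Then $3^L\lesssim N$, and the cells of level $L$ are the top cubes.

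For a mesh edge $i$, let $t_i\le r_0$ be the largest side for which the ends of $i$ lie in different cubes. Either $t_i=r_0$, or both ends lie in a cube of side $2t_i$. In both cases $h_i\le4t_i$.

**Lemma 4.1.** *For $1\le l\le L$ there are $O(3^{-l}N)$ cells. Each cell $n$ is a cube $Q_n$ of side $r_n$, from which at most one smaller cube, its hole, has been removed. Let $\xi_n$ be the centre of the hole, or of $Q_n$ if there is none. Then:*

(a) *$|n\cap B(y,t)|\gtrsim t^3$ for $y\in n$ and $0<t\lesssim r_n$;*

(b) *$h_p\lesssim r_n$ for every node $p\in n$;*

(c) *if a mesh edge $i$ has one end $p$ in $n$ and the other outside $n$, then $|\xi_n-p|\lesssim\min(t_i,r_n)$;*

(d) *each term of the following sum is $\gtrsim1$, and*
$$
\sum_{p\in n}\ \sum_{i\ni p}\frac{\min(t_i,r_n)}{h_i}\lesssim3^{l/\theta}.
$$

*Proof.* The integer $k_l(Q)$ is at least the sum of its values on the children of $Q$, and it vanishes on all sufficiently small cubes. A cube with $k_l=0$ contains no marked cube.

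A cube with $k_l=k\ge1$ contains at most $2k-1$ marked cubes, by induction. Indeed, if at least two children have positive values, they contain at most $2k-2$ marked cubes together. If exactly one has, the cube is marked only when that value is at most $k-1$. If none has, the count is $1$. So there are at most $2\cdot3^{-l}W_*$ marked cubes, and the bound on the number of cells follows.

Let $Q_n$ be the smallest member of $\mathcal F_l$ containing the cell $n$. It is unmarked, and $n$ is $Q_n$ minus the marked cubes inside it. If $k_l(Q_n)=0$, there are none. Otherwise one child has the same value of $k_l$ and the others have value $0$. Follow such children down to the first marked cube $Q^\circ$. It contains all the marked cubes of $Q_n$, so it is the hole, and $k_l(Q^\circ)=k_l(Q_n)$. In both cases, with $Q^\circ=\emptyset$ in the first,
$$
\sum_{Q\subseteq Q_n,\ Q\not\subseteq Q^\circ}w(Q)<3^l. \tag{14}
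$$

(a) It suffices to take $t\le r_n$. The cube containing $y$ with side in $(t/4,t/2]$ lies in $Q_n\cap B(y,t)$. It is not contained in the hole, so at least $7/8$ of its volume belongs to $n$.

(b) This is clear if $Q_n$ is a top cube. Otherwise its parent has $W>0$, and so contains a node $p'$ with $h_{p'}\lesssim r_n$. If $p\ne p'$, then $h_p\lesssim|p-p'|\lesssim r_n$.

(c) This is clear if $t_i\ge r_n$. Otherwise both ends lie in a cube $Q\subseteq Q_n$ of side $2t_i$, and the end outside $n$ lies in the hole. The cube $Q$ meets the hole and is not contained in it. It therefore contains the hole, and hence $\xi_n$.

(d) Put $\delta=\min(t_i,r_n)$. By (b), $\delta\gtrsim h_i$. If $h_i\le4\delta$, then $(\delta/h_i)^\theta$ is a term of $w(Q)$, where $Q$ is the cube of side $\delta$ containing $p$. This cube occurs in (14), and distinct pairs $(p,i)$ give distinct terms. If $h_i>4\delta$, then $\delta=r_n$. Only boundedly many pairs are of this kind, because their nodes lie in $Q_n$ at mutual distances $\gtrsim r_n$. Thus $\sum(\delta/h_i)^\theta\lesssim3^l$. We conclude with $\sum s_j\le(\sum s_j^\theta)^{1/\theta}$. ∎

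**Cost.** A tetrahedron determines a set of at most four cells of level $l$, those of its vertices. Let $m$ be one with the smallest $r_m$. By (b), the others come within $O(r_m)$ of $Q_m$. By (a) and disjointness, only boundedly many cells with $r_n\ge r_m$ do so. Hence only $O(3^{-l}N)$ different sets occur.

Every non-zero entry $a(\chi_j,\chi_k)$ involves vertices and edges from one such set. So the matrices of level $l$ have $O(3^{-l}N)$ non-zero entries. The coarsest problem has bounded size. A W-cycle thus costs $O(\sum_l(2/3)^lN)=O(N)$ operations.

**Convergence.** Take $\mathbf a_n=(\xi_n,r_n)$ on the levels $l\ge1$, and recall that $\mathbf a_p=(p,0)$. The point $\mathbf a_n$ belongs to $\mathcal C_i$ whenever $i$ has an end in $n$. Heights do not decrease from an aggregate to its parent.

Fix $l<L$. Let $M$ be the Hardy–Littlewood maximal operator. For a cell $k$ of level $l+1$, put $\mathsf M_k(g)=\|Mg\|_{L^2(k)}$. The cells are disjoint and $M$ is bounded on $L^2(\mathbb R^3)$, so
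$$
\sum_k\mathsf M_k(g)^2\lesssim\|g\|^2. \tag{15}
$$
Let $i$ have an end $p$ in $k$, and let $(\xi,r)\in\mathcal C_i$ with $0<r\le r_k$. Then $t=r+h_i\lesssim r_k$, and $t^{-3}\int_{B(p,Ct)}|g|\lesssim Mg(y)$ for all $y\in B(p,t)$. Square this and average over $k\cap B(p,t)$. Lemmas 3.2(b) and 4.1(a) give
$$
|\tilde u(\xi,r)|\lesssim\frac{\mathsf M_k(u)}{(r+h_i)^{3/2}},\qquad |d\tilde u(\xi,r)|\lesssim\frac{\mathsf M_k(\operatorname{curl}u)}{(r+h_i)^{3/2}}. \tag{16}
$$
A horizontal segment of $\mathcal C_i$ at height $r$ has length $\lesssim r+h_i$, and $\int_0^\infty(r+h_i)^{-3/2}dr=2h_i^{-1/2}$. Hence, for points of $\mathcal C_i$ of height at most $r_k$,
$$
h_i\,\langle\mathbf a,\mathbf b\rangle^2\lesssim\mathsf M_k(u)^2. \tag{17}
$$
In particular,
$$
h_p\psi_m^2\lesssim\mathsf M_{m'}(u)^2\qquad\text{for }p\in m. \tag{18}
$$

Now let $i$ join $p\in m$ to $q\in n$, where $m\ne n$ are aggregates of level $l$. Let $e$ be the corresponding edge of $\mathcal S^l$. Name the ends so that $r_{m'}\le r_{n'}$, and put $T=r_{n'}$ and $\delta=\min(t_i,T)$. Formula (9) becomes
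$$
\pm z_e=\langle\mathbf a_m,\mathbf a_n\rangle+\langle\mathbf a_n,\mathbf a_{n'}\rangle+\langle\mathbf a_{n'},\mathbf a_{m'}\rangle+\langle\mathbf a_{m'},\mathbf a_m\rangle .
$$
We claim that
$$
h_iz_e^2\lesssim\mathsf M_{n'}(u)^2,\qquad z_e^2\lesssim\delta\,\mathsf M_{n'}(\operatorname{curl}u)^2. \tag{19}
$$
The first bound follows from (17). For the second, raise each of the four horizontal segments to height $T$. The closed path then bounds the four vertical rectangles swept out, together with the horizontal polygon $\xi_m\xi_n\xi_{n'}\xi_{m'}$ at height $T$, which we split into two triangles. All these pieces lie in $\mathcal C_i$.

We have $|\xi_m-p|+|\xi_n-q|\lesssim\delta$. This follows from Lemma 4.1(c) if $l\ge1$, and is trivial if $l=0$, where $\xi_m=p$ and $\xi_n=q$. Also $h_i\lesssim\delta$. There are two cases.

- If $m'\ne n'$, Lemma 4.1(c) applies to the parents too. All four positions are then within $O(\delta)$ of $p$.
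- If $m'=n'$, only the rectangle between $\xi_m$ and $\xi_n$ can have positive area. The polygon is a triangle with one side $\lesssim\delta$ and the others $\lesssim T$.

In both cases the rectangles of positive area have width $s\lesssim\delta$, and the horizontal triangles have area $\lesssim\delta T$. A rectangle starting at height $r$ also satisfies $s\lesssim r+h_i$. By (16), and up to the factor $\mathsf M_{n'}(\operatorname{curl}u)$, the integral of $d\tilde u$ over it is
$$
\lesssim s\,(r+h_i)^{-1/2}\lesssim s^{1/2}\lesssim\delta^{1/2}.
$$
The horizontal triangles contribute $\lesssim\delta T^{-1/2}\le\delta^{1/2}$, up to the same factor. This proves (19).

For an RS hierarchy, row $i$ of $\hat\beta$ has the single entry $\pm1$ at $e$ if $m\ne n$, and vanishes otherwise. Row $p$ of $\hat\alpha$ has the single entry $1$ at $m$. Insert (18) and (19) in (10), and group the terms by cells of level $l+1$. Lemma 4.1(d) and (15) give
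$$
|v_l-v_{l+1}|_l^2\lesssim3^{l/\theta}\sum_k\bigl(\mathsf M_k(\operatorname{curl}u)^2+\tau\,\mathsf M_k(u)^2\bigr)\lesssim3^{l/\theta}\|u\|_a^2 .
$$
So (6) holds with $\kappa=3^{10/9}<3.4$, whereas $\gamma=3.5$. Estimate (7) completes the proof of Theorem 2.1. ∎

**Remark 4.2.** Theorem 2.1 also holds with zero tangential trace on all of $\partial\Omega$, with $r_0$ depending on the shape regularity as well. On level $0$, keep the interior nodes and edges. On the other levels, discard the aggregates that contain a boundary node, and the edges that join two of them. The remaining spaces are nested and contain the remaining gradients.

In Lemma 3.2, extend $u$ by zero, and construct $\vartheta$ for the exterior of $\Omega$. Then $\tilde u(\xi,r)=0$ whenever $\operatorname{dist}(\xi,\partial\Omega)\le C_1r$. For $C_1$ large, Lemma 4.1(b) shows that $x^l$ and $\psi$ vanish at the discarded indices, and hence so does $z$. All estimates are unchanged.

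## 5. Rates of the classical cycles

We prove Theorem 2.3. Here $\gamma=\nu$, $\tau=1$ and $\rho^L\approx h^{-1}$.

**Sufficient decrease.** We use the sequence $v_l$ of the fourth step. A function of $V_l$ has zero circulation around every face that is not triple. So $\|\operatorname{curl}\lambda^l_e\|^2$ is $\lesssim h^{-1}$ times the number of triple faces having an edge $i$ with $\hat\beta_{ie}\ne0$. Consequently, only edges of triple faces are needed in the term $h_i^{-1}z_e^2$ of (10).

When the sum in (11) is restricted to these edges, the box-like condition improves its right-hand side to $\rho^{-2l}\|g\|^2$. The factor $\rho^{4l}$ in (13) thus becomes $\rho^{2l}$, and (6) holds with $\kappa=\rho^2$. For $\nu>1$, (7) gives the stated lower bounds on $1-\|E_0\|_a$.

For $\nu=1$, apply the same count to $|x^l_e|\lesssim H_l\,\mathsf m_i(u)$. It gives
$$
|v_l|_l^2\lesssim(h^{-2}+\rho^{2l})\|u\|^2\lesssim h^{-2}\|u\|_a^2 .
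$$
Let $k=\lceil L/2\rceil$, and apply Lemma 3.1 to the sequence $\max(1-l/k,0)\,v_l$. We obtain
$$
a(B_0^{-1}u,u)\lesssim\sum_{l<k}\bigl(\rho^{2l}+k^{-2}h^{-2}\bigr)\|u\|_a^2\lesssim\frac{\|u\|_a^2}{h^2L}.
$$

**Sharpness.** The operator $E_0$ is a product of factors $I-P_s$, where each $P_{l,j}$ occurs $2\nu^l$ times and $\Pi_L$ occurs $\nu^L$ times. For $y\in V$, let $d_s$ be the successive corrections. Then
$$
a(B_0y,y)=\sum_sa(P_sy,d_s),\qquad \sum_s\|d_s\|_a^2=\|y\|_a^2-\|E_0y\|_a^2\le2\,a(B_0y,y).
$$
The Cauchy–Schwarz inequality gives $a(B_0y,y)\le2\sum_s\|P_sy\|_a^2$. Hence
$$
B_0\le4\mathcal T,\qquad \mathcal T=\sum_{l<L}\nu^l\sum_jP_{l,j}+\nu^L\Pi_L .
$$

Fix $u_*\in C_c^\infty(\Omega)^3$ with $g=\operatorname{curl}u_*\ne0$, and let $u$ be its edge interpolant. Put $F(v)=\int_\Omega g\cdot\operatorname{curl}v$. For small $h$, we have $\|u\|_a\lesssim1$ and $F(u)\ge c>0$. Applying the terms of $\mathcal T$ to $\mathcal T^{-1}u$ gives a decomposition $u=\sum_{l\le L}u_l$, $u_l\in V_l$, such that
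$$
K:=\sum_{l<L}\nu^{-l}|u_l|_l^2+\nu^{-L}\|u_L\|_a^2\le a(\mathcal T^{-1}u,u)\lesssim(1-\|E_0\|_a)^{-1}. \tag{20}
$$

For $v\in V_l$, we claim that
$$
|F(v)|\lesssim\rho^{-l}\|v\|_a,\qquad |F(v)|\lesssim h\,|v|_l. \tag{21}
$$
The curl of $v$ is supported in the tetrahedra with a triple face, whose total volume is $\lesssim\rho^{-2l}$. This gives the first bound.

For the second, let $\omega_e$ be the support of $\operatorname{curl}\lambda^l_e$. If the support of $\lambda^l_e$ meets $\partial\Omega$, then $|g|\lesssim H_l$ on it. Otherwise $\int\operatorname{curl}\lambda^l_e=0$, and we may subtract a constant from $g$ to get the same bound. Thus
$$
|F(\lambda^l_e)|\lesssim H_l\,|\omega_e|^{1/2}\|\lambda^l_e\|_a .
$$
Since $\sum_e|\omega_e|\lesssim\rho^{-2l}$ and $F$ vanishes on gradients, the second bound follows.

By (21), $c\le\sum_lF(u_l)\lesssim h\,(K\sum_{l\le L}\nu^l)^{1/2}$. With (20), this gives
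$$
1-\|E_0\|_a\lesssim h^2\sum_{l\le L}\nu^l,
$$
which settles the cases $\nu<\rho^2$.

Finally, let $\nu=\rho^2$. We must show that $K\gtrsim L$, so we may assume $K\le L$. Put $w_l=u-\sum_{j<l}u_j$, which belongs to $V_l$. For $l\le L/2$ and $h$ small, (21) gives
$$
F(w_l)\ge c-Ch\rho^l\sqrt L\ge c/2,
$$
and therefore $\rho^{-l}\|w_l\|_a\gtrsim1$. On the other hand,
$$
\rho^{-l}\|w_l\|_a\lesssim\rho^{-l}+\sum_{j<l}\rho^{j-l}\,\bigl(\rho^{-j}|u_j|_j\bigr).
$$
Square and sum over $l\le L/2$. Young's convolution inequality yields $L\lesssim1+K$, as required. ∎

The constants in the three theorems have not been optimized, and no independence of the contrast of $\mu$ and $\sigma$ is claimed.
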